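\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PS}{\mathbb{P}}
\newcommand{\BB}{\mathrm{BB}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\rest}[2]{#1{\restriction}_{#2}}
\newcommand{\osg}[1]{\left[#1\right]^{\prec}}

\begin{document}

\begin{center}
{\Large\textbf{A busy beaver threshold for the closure of ensembles\\[1.5mm]
under all events of a discrete probability space}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
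\end{center}

\begin{quotation}
\noindent\textbf{Abstract.}
In Tadaki's operational theory of probability, the outcomes of repeated trials on a countable sample space form an \emph{ensemble}, that is, a Martin-L\"of random sequence for the product measure. Ensembles are closed under conditioning and under random variables, provided that the events and the variables are recursive. For variables with finitely many values, we determine the spaces on which this proviso can be removed, up to constant factors in the probabilities of the sample points. Let $N(t)$ be the number of sample points of probability at least $1/t$, let $K$ be prefix-free complexity, and let $g\ge2$. If $\sum_t g^{N(t)}2^{-K(t)}$ diverges, then every ensemble loses its randomness under some $g$-valued random variable. If the series converges, then, after an arbitrarily small relative perturbation of the probabilities, every ensemble remains an ensemble under all $g$-valued random variables. Conditioning counts as exactly one further value. We obtain a strict hierarchy, and a space of full support whose ensembles are closed under all finite-valued random variables. On a space of infinite support, closure of even one ensemble under all events forces the probabilities to decay at a busy beaver rate. In contrast, using the density Hales--Jewett theorem, we construct a space whose probabilities have a computable positive lower bound, and a sequence which is not an ensemble for it although all its finite-valued images are ensembles.
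\end{quotation}

\begin{quotation}
\noindent\textit{Key words\/}: algorithmic randomness, ensemble, discrete probability space, mixing, conditional probability, prefix-free complexity, busy beaver function, density Hales--Jewett theorem
\end{quotation}

\tableofcontents

\section{Introduction}

Tadaki~\cite{T16,T19} proposed to give probability an operational meaning by identifying the outcomes of infinitely repeated trials with a Martin-L\"of random sequence, called an \emph{ensemble}. Much of the evidence for this proposal consists of closure properties: an operation which turns one experiment into another ought to turn an ensemble into an ensemble.

Suppose, for example, that a counter records the number of particles arriving in each second:
\[
  2,0,3,1,1,4,0,2,5,1,\dotsc
\]
An observer who is interested only in an event $A\subset\N$ writes $1$ when the count lies in $A$ and $0$ otherwise. This record should be an ensemble for a coin of bias $P(A)$. Tadaki~\cite{T19} proved that it is, whenever $A$ is recursive. On a finite sample space this hypothesis is automatic. On a countably infinite one it excludes all but countably many of the events to which probability theory assigns a probability. This leads to the following question.

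\begin{quote}
\textbf{Question}: On which discrete probability spaces is there an ensemble which yields an ensemble for \emph{every} event?
\end{quote}

One might expect that there is no such space of infinite support, since the event may be chosen after the ensemble and may encode it. We show that such spaces exist, and we determine them up to constant factors in the probabilities of the sample points.

\subsection{Historical background}

The two operations studied here come from von Mises' theory of collectives~\cite{vM64}. \emph{Mixing} merges sample points, and \emph{partition} discards the trials whose outcome falls outside an event. Wald~\cite{Wa37} proved the existence of collectives and treated infinite sample spaces as well; see~\cite{BS09} for an account. As far as frequencies are concerned, a countable sample space needs no restriction on events (Lemma~\ref{frequencies} below).

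Ensembles are defined by the tests of Martin-L\"of~\cite{M66}, which are given no access to the possibly noncomputable measure. Kjos-Hanssen~\cite{KH10} showed that such access makes no difference for a biased coin; see also~\cite{BGHRS11}. The closure of ensembles on countable spaces under recursive events and recursive random variables is proved in~\cite[Sections~8 and~9]{T19}.

The closest earlier work on uncountably many simultaneous modifications of a random sequence is that of Figueira, Miller, and Nies~\cite{FMN09}. They call a set of positions \emph{indifferent} for a random binary sequence if every change on these positions preserves randomness. They show that infinite indifferent sets exist and are sparse enough to decide the halting problem. They also show that one such set can serve all $2$-random sequences, while none serves all Martin-L\"of random sequences. The link between sparseness and the halting problem found below is a counterpart of theirs. In our problem, however, moving a single sample point into an event changes a positive fraction of the record, and also changes the measure against which the record is tested. Related results of Barmpalias and Wang~\cite{BW21} and of Hirschfeldt, Jockusch, and Schupp~\cite{HJS21} show that sufficiently random oracles compute no perfect tree of random sequences.

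\subsection{Contribution of the paper}

For a discrete probability space $P$ on $\N$ and an integer $g\ge2$, put
\begin{equation}\label{series}
  N_P(t):=\#\{a\in\N\mid P(a)\ge1/t\},\qquad
  S_g(P):=\sum_{t=1}^\infty g^{N_P(t)}\,2^{-K(t)},
\end{equation}
where $K$ is prefix-free complexity. Our main result, Theorem~\ref{main}, consists of a lower bound and a matching construction. If $S_g(P)=\infty$, then \emph{no} ensemble for $P$ remains an ensemble under all $g$-valued random variables. If $S_g(P)<\infty$, then, after an arbitrarily small relative perturbation of $P$, \emph{every} ensemble does. For $k$-valued variables observed conditionally on an arbitrary event, the same holds with $g=k+1$. Three consequences follow.

\begin{enumerate}
\item If $P$ has infinite support and is computable, as is a Poisson distribution with positive rational mean, then every ensemble for $P$ fails for some event. Indeed, closure of one ensemble under all events forces the $n$th largest probability to be below $1/\BB(n)$ for all large $n$, where $\BB$ is the prefix-free busy beaver function.
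\item There is a space of full support on which recursiveness is unnecessary for finite-valued random variables, with or without conditioning.
\item There is a space on which every ensemble is closed under mixing by all events, while every ensemble fails for some conditional experiment ``$A$ given $B$.''
\end{enumerate}

We also show that the three restrictions in the main result are necessary. The perturbation cannot be omitted. The random variables cannot be allowed infinitely many values. Finally, the lower bound fails for sequences which are not themselves ensembles; this rests on the density Hales--Jewett theorem.

\subsection{Organization of the paper}

Section~\ref{prelim} collects the facts about ensembles that we use. Section~\ref{absolute} states the main result. Its two halves are proved in Sections~\ref{sec-lower} and~\ref{sec-upper}. Section~\ref{sec-bb} translates it into rates of decay and derives the hierarchy. Section~\ref{sec-restrictions} treats the three restrictions, and Section~\ref{concluding} lists two remaining problems.

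\section{Preliminaries}\label{prelim}

\subsection{Basic notation and definitions}

We write $\N=\{0,1,2,\dotsc\}$, $\N^+=\N\setminus\{0\}$, and $\Sigma_k=\{0,\dots,k-1\}$. Logarithms are to base $2$. An \emph{alphabet} $\Omega$ is either $\N$ or some $\Sigma_k$. This covers the sample spaces of~\cite{T19}, since every infinite r.e.\ set is in computable bijection with $\N$.

The sets of finite and infinite sequences over $\Omega$ are $\Omega^*$ and $\Omega^\infty$. For $\alpha\in\Omega^\infty$ we write $\rest{\alpha}{n}=\alpha(1)\dotsm\alpha(n)$. For $S\subset\Omega^*$, the set of infinite sequences with a prefix in $S$ is $\osg{S}$. It is \emph{effectively open} if $S$ is r.e.

We use the following standard properties of $K$ on $\N^+$; see~\cite{DH10}.
\begin{itemize}
\item[(K1)] $K$ is computably approximable from above, $\sum_t2^{-K(t)}\le1$, and $K(t)\le2\log t+O(1)$.
\item[(K2)] If $f$ is partial recursive, then $K(f(t))\le K(t)+O(1)$ on the domain of $f$.
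\item[(K3)] If the reals $x_t\ge0$ are uniformly left-computable and $\sum_tx_t<\infty$, then $x_t=O(2^{-K(t)})$.
\end{itemize}

\subsection{Ensembles}

Let $\PS(\Omega)$ be the set of functions $P\colon\Omega\to[0,1]$ with $\sum_aP(a)=1$. No computability is assumed. The \emph{support} of $P$ is $\{a\mid P(a)>0\}$. The product measure on $\Omega^\infty$ is $\lambda_P$, and we write $P(\sigma)=\lambda_P(\osg{\sigma})$ for $\sigma\in\Omega^*$.

A sequence is \emph{Martin-L\"of random} for a measure $\mu$ if it lies outside $\bigcap_n\mathcal{V}_n$ whenever the sets $\mathcal{V}_n$ are uniformly effectively open and $\mu(\mathcal{V}_n)=O(2^{-n})$. An \emph{ensemble} for $P$ is a Martin-L\"of random sequence for $\lambda_P$. This is equivalent to the definition in~\cite[Sections~6 and~7]{T19}. We say that $\alpha$ \emph{has frequencies} $P\in\PS(\Omega)$ if each $a\in\Omega$ has limiting relative frequency $P(a)$ in $\alpha$.

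To treat mixing and partition together, we use a symbol $\bot$ which marks a discarded trial. A \emph{value set} is a set $\Gamma$ of the form $\Sigma_k$ or $\Sigma_k\cup\{\bot\}$ with $k\ge2$. Let $X\colon\Omega\to\Gamma$. For a finite or infinite sequence $\alpha$, we obtain $X(\alpha)$ by applying $X$ to each term and then erasing every $\bot$. If $P(X\ne\bot)>0$, we define $X(P)\in\PS(\Sigma_k)$ by
\[
  X(P)(i):=P(X=i\mid X\ne\bot).
\]
If $\alpha$ has law $\lambda_P$, then $X(\alpha)$ has law $\lambda_{X(P)}$.

\begin{theorem}[Tadaki~\cite{T16,T19}]\label{tadaki}
Let $P\in\PS(\Omega)$. The ensembles for $P$ form a set of $\lambda_P$-measure one, and each ensemble $\alpha$ has the following properties.
\begin{enumerate}
\item It has frequencies $P$, and all its terms lie in the support of $P$.
\item If $\Omega$ is finite, then $X(\alpha)$ is an ensemble for $X(P)$ for every value set $\Gamma$ and every $X\colon\Omega\to\Gamma$ with $P(X\ne\bot)>0$.\qed
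\end{enumerate}
\end{theorem}

The next two lemmas are the familiar arguments of Scheff\'e and Solovay, respectively.

\begin{lemma}\label{frequencies}
If $\alpha$ has frequencies $P\in\PS(\Omega)$, then every $A\subset\Omega$ has limiting relative frequency $P(A)$ in $\alpha$.
\end{lemma}

\begin{proof}
The finite subsets of $A$ show that its lower frequency is at least $P(A)$. The same applies to $\Omega\setminus A$.
\end{proof}

\begin{lemma}\label{solovay}
If the sets $\mathcal{E}_t$ are uniformly effectively open and $\sum_t\lambda_P(\mathcal{E}_t)<\infty$, then an ensemble for $P$ lies in only finitely many of them.
\end{lemma}

\begin{proof}
The sequences lying in at least $2^n$ of the sets form an effectively open set, uniformly in $n$, of measure $O(2^{-n})$.
\end{proof}

\subsection{Tests which refer to the probability space}

A test has no access to $P$, but it can estimate $P$ from the sequence being tested. This idea is due to Kjos-Hanssen~\cite{KH10}. We include the version for countable alphabets that we need.

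A \emph{basic set} in $[0,1]^\Omega\times\Omega^\infty$ has the form
\begin{equation}\label{basic}
  \{R\mid R(a)\in J_a\text{ for all }a\in F\}\times\osg{\sigma},
\end{equation}
where $F$ is finite and the $J_a$ are rational open intervals. An r.e.\ union of basic sets is called effectively open. For such a set $\mathcal{U}$ we write $\mathcal{U}[P]=\{\alpha\mid(P,\alpha)\in\mathcal{U}\}$.

\begin{lemma}\label{transfer}
Let $\mathcal{U}_n\subset[0,1]^\Omega\times\Omega^\infty$ be uniformly effectively open. There are uniformly effectively open sets $\mathcal{V}_n\subset\Omega^\infty$ such that, for all $P\in\PS(\Omega)$ and all $n$,
\begin{enumerate}
\item $\lambda_P(\mathcal{V}_n)\le\lambda_P(\mathcal{U}_n[P])+2^{-n}$, and
\item every $\alpha\in\mathcal{U}_n[P]$ with frequencies $P$ lies in $\mathcal{V}_n$.
\end{enumerate}
In particular, if $\lambda_P(\mathcal{U}_n[P])\le2^{-n}$ for all $n$, then $\bigcap_n\mathcal{U}_n[P]$ contains no ensemble for $P$.
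\end{lemma}

\begin{proof}
For $s\ge1$, let $f_s(a)$ be the relative frequency of $a$ among the first $s2^{n+3s}$ terms of $\alpha$. Put $\alpha$ in $\mathcal{V}_n$ if there are $s$ and a basic set~\eqref{basic} enumerated into $\mathcal{U}_n$ such that $\alpha\in\osg{\sigma}$, $F\subset\Sigma_s$, and
\[
  [f_s(a)-2^{-s},\,f_s(a)+2^{-s}]\subset J_a\qquad\text{for all }a\in F.
\]
Taking $s$ large gives (ii). By Chebyshev's inequality, the probability that $\abs{f_s(a)-P(a)}>2^{-s}$ for some $s$ and some letter $a<s$ is at most $\sum_{s\ge1}2^{-n-s}=2^{-n}$. Outside this event, $\alpha\in\mathcal{V}_n$ implies $\alpha\in\mathcal{U}_n[P]$. This gives (i). The last assertion follows from Theorem~\ref{tadaki}(i).
\end{proof}

For a finite set $S$ of strings, $\lambda_R(\osg{S})$ is a polynomial in finitely many coordinates of $R$, which can be computed from $S$. We use this polynomial to define it for all $R\in[0,1]^\Omega$.

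\begin{lemma}\label{kurtz}
An effectively open set of $\lambda_P$-measure one contains every ensemble for $P$.
\end{lemma}

\begin{proof}
Write the set as $\bigcup_s\osg{W_s}$ with a computable increasing sequence of finite sets $W_s$. Let $\mathcal{U}_n$ consist of the pairs $(R,\alpha)$ such that, for some $s$, we have $\lambda_R(\osg{W_s})>1-2^{-n}$ and $\alpha\notin\osg{W_s}$. These sets are uniformly effectively open. The section $\mathcal{U}_n[P]$ is the complement of the first $\osg{W_s}$ of measure greater than $1-2^{-n}$. It therefore has measure less than $2^{-n}$ and contains the complement of the given set. Now apply Lemma~\ref{transfer}.
\end{proof}

Let $dR$ be the uniform probability measure on the simplex $\PS(\Sigma_k)$, and put
\[
  \nu_k:=\int\lambda_R\,dR.
\]
This is a computable measure on $\Sigma_k^\infty$ which is positive on every cylinder. The following is an instance of a known relation between randomness for a mixture and for its components~\cite{VV93,H13}.

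\begin{lemma}\label{mixture}
If $\beta$ is Martin-L\"of random for $\nu_k$ and has frequencies $P$, then $\beta$ is an ensemble for $P$.
\end{lemma}

\begin{proof}
Otherwise $\beta\in\bigcap_n\osg{C_n}$ for uniformly r.e.\ sets $C_n$ with $\lambda_P(\osg{C_n})<2^{-n}$. Let $C_{n,s}$ be the part of $C_n$ enumerated in $s$ steps. Let $\mathcal{U}_n$ consist of the pairs $(R,\gamma)$ such that $\gamma\in\osg{C_{n,s}}$ and $\lambda_R(\osg{C_{n,s}})<2^{-n}$ for some $s$. Then $\lambda_R(\mathcal{U}_n[R])\le2^{-n}$ for every $R\in\PS(\Sigma_k)$, and $\beta\in\mathcal{U}_n[P]$. The sets $\mathcal{V}_n$ of Lemma~\ref{transfer} contain $\beta$ and satisfy $\nu_k(\mathcal{V}_n)\le2^{1-n}$, a contradiction.
\end{proof}

\section{Absolute ensembles}\label{absolute}

We now give a name to closure without any hypothesis of recursiveness.

\begin{definition}[Absoluteness]
Let $P\in\PS(\N)$ and let $\Gamma$ be a value set. A sequence $\alpha\in\N^\infty$ is \emph{$\Gamma$-absolute} for $P$ if $X(\alpha)$ is an ensemble for $X(P)$ for every function $X\colon\N\to\Gamma$ with $P(X\ne\bot)>0$. It is \emph{absolute} for $P$ if this holds for every value set $\Gamma$.\qed
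\end{definition}

In the notation of~\cite[Section~8]{T19}, the case $\Gamma=\Sigma_2$ concerns the sequences $\mathrm{C}_A(\alpha)$ for all events $A$. The case $\Gamma=\Sigma_2\cup\{\bot\}$ concerns the sequences $\mathrm{C}_{A\cap B}(\mathrm{Filtered}_B(\alpha))$, which represent the conditional probabilities $P(A|B)$.

We call $P,Q\in\PS(\N)$ \emph{comparable} if there is $c\in\N^+$ such that $Q(a)/c\le P(a)\le cQ(a)$ for all $a$. Recall the series $S_g$ from~\eqref{series}.

\begin{theorem}[The threshold for absoluteness]\label{main}
Let $Q\in\PS(\N)$, let $\Gamma$ be a value set, and let $g=\#\Gamma$. The following are equivalent.
\begin{enumerate}
\item $S_g(Q)<\infty$.
\item For every $\varepsilon\in(0,1)$ there is $P\in\PS(\N)$ such that $\abs{P(a)-Q(a)}\le\varepsilon Q(a)$ for all $a$, and every ensemble for $P$ is $\Gamma$-absolute for $P$.
\item For some $P$ comparable with $Q$, some ensemble for $P$ is $\Gamma$-absolute for $P$.
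\end{enumerate}
\end{theorem}

Theorem~\ref{main} follows from two more precise statements, proved in the next two sections.

\begin{theorem}[Lower bound]\label{lower}
Let $P\in\PS(\N)$, let $\Gamma$ be a value set with $g=\#\Gamma$, and suppose that $S_g(P)=\infty$. Let $\alpha$ be an ensemble for $P$. Then the set of $X\colon\N\to\Gamma$ such that $P(X\ne\bot)>0$ and $X(\alpha)$ is not an ensemble for $X(P)$ is comeager in $\Gamma^\N$, and it has a member computable from $\alpha$.
\end{theorem}

For the second statement, fix $Q\in\PS(\N)$, a point $a_0$ of its support, and $\varepsilon\in(0,1)$. For $u\in[0,1]^\N$ define $P_u\in\PS(\N)$ by
\begin{equation}\label{perturbation}
  P_u(a):=\bigl(1-\varepsilon Q(a_0)u_a\bigr)Q(a)\quad(a\ne a_0),
  \qquad P_u(a_0):=1-\sum_{a\ne a_0}P_u(a).
\end{equation}
Then $\abs{P_u(a)-Q(a)}\le\varepsilon Q(a)$ for all $a$, including $a_0$.

\begin{theorem}[Upper bound]\label{upper}
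Let $\Gamma$ be a value set with $g=\#\Gamma$, and suppose that $S_g(Q)<\infty$. For almost every $u\in[0,1]^\N$ with respect to the product Lebesgue measure, every ensemble for $P_u$ is $\Gamma$-absolute for $P_u$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
Theorem~\ref{upper} gives (i) $\Rightarrow$ (ii), and the existence of ensembles gives (ii) $\Rightarrow$ (iii). Assume (iii). Then $S_g(P)<\infty$ by Theorem~\ref{lower}. Choose $c\in\N^+$ with $Q\le cP$. We have $N_Q(t)\le N_P(ct)$, and $2^{-K(t)}=O(2^{-K(ct)})$ by (K2). Hence $S_g(Q)<\infty$.
\end{proof}

\section{The proof of the lower bound}\label{sec-lower}

We construct a test whose $t$th stage has probability about $2^{-K(t)}$ and treats different random variables almost pairwise independently. About $g^{N_P(t)}$ variables can be told apart at this stage, and the second moment method shows that one of them is caught sufficiently often. The test is a linear hash function, the usual source of pairwise independence. The additional difficulty is that two variables may discard different trials, so that their records are not aligned.

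Throughout this section, $P\in\PS(\N)$, and $\Gamma$ is $\Sigma_k$ or $\Sigma_k\cup\{\bot\}$. Fix a prime $p\ge k$, regard $\Sigma_k$ as a subset of the field $\F_p$, and put $\psi(x)=\exp(2\pi\sqrt{-1}\,x/p)$ for $x\in\F_p$. For $a_0,a_1$ in the support of $P$, we call $X\colon\N\to\Gamma$ \emph{anchored at} $(a_0,a_1)$ if $X(a_0)=0$ and $X(a_1)=1$.

\subsection{An estimate for two random variables}

A \emph{weight} is a function $c\colon\N^+\to\F_p$ of finite support which vanishes at all odd numbers. For $i\in\N$ and a finite or infinite sequence $\beta$ over $\Sigma_k$, put
\[
  \langle c,\beta\rangle_i:=\sum_nc(i+n)\beta(n)\in\F_p.
\]

\begin{lemma}\label{bias}
Let $X$ and $Y$ be anchored at $(a_0,a_1)$, where $P(a_0),P(a_1)\ge1/t$, and let $c,d$ be weights. Suppose that either $d=0$, or there is $b$ with $P(b)\ge1/t$, $X(b)\ne Y(b)$, and $Y(b)\ne\bot$. If $\alpha$ has law $\lambda_P$, then for all $i,j\in\N$,
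\[
  \abs{\E\,\psi\bigl(\langle c,X(\alpha)\rangle_i+\langle d,Y(\alpha)\rangle_j\bigr)}
  \le\left(1-\frac{1}{p^2t^2}\right)^{\#\{n>i\,\mid\,c(n)\ne0\}}.
\]
\end{lemma}

\begin{proof}
Denote the expectation by $F(i,j)$, and put $M(i)=\sup_j\abs{F(i,j)}\le1$. Let $W$ be the set of nonempty strings in which the last term is the only one that $X$ does not send to $\bot$. Almost every $\alpha$ has exactly one prefix in $W$. Therefore
\begin{equation}\label{recursion}
  F(i,j)=\sum_{w\in W}P(w)\,\psi(h(w))\,F\bigl(i+1,\,j+\abs{Y(w)}\bigr),
\end{equation}
where $h(w)=\langle c,X(w)\rangle_i+\langle d,Y(w)\rangle_j$. In particular, $M(i)\le M(i+1)$.

Suppose that $x:=c(i+1)\ne0$, and put $y:=d(j+1)$. We claim that there are $w,w'\in W$ with
\[
  P(w),P(w')\ge t^{-2},\qquad\abs{Y(w)}=\abs{Y(w')},\qquad h(w)\ne h(w').
\]
If $x+y\ne0$, take $w=a_0$ and $w'=a_1$, for which $h$ has the values $0$ and $x+y$. Otherwise $y=-x\ne0$. Then the point $b$ exists, and $d(j+2)=0$ because $j+1$ is even. If $X(b)\ne\bot$, take $w=a_0$ and $w'=b$. The values of $h$ are $0$ and $x(X(b)-Y(b))\ne0$. If $X(b)=\bot$, take $w=ba_0$ and $w'=ba_1$. The values of $h$ are $yY(b)$ and $x+yY(b)$. This proves the claim.

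In~\eqref{recursion}, the terms for $w$ and $w'$ contain the same value of $F$. Combine a portion $t^{-2}$ of the coefficient $P(w)$ with the same portion of $P(w')$. The sum of two distinct $p$th roots of unity has modulus at most $2\cos(\pi/p)\le2-p^{-2}$. Hence
\[
  \abs{F(i,j)}\le\bigl(1-p^{-2}t^{-2}\bigr)M(i+1).
\]
This holds for every $j$, and the lemma follows by iteration over $i$.
\end{proof}

\subsection{The test}

Define integers by
\[
  \ell_1:=0,\qquad r_t:=\ell_t+2p^2t^4,\qquad\ell_{t+1}:=\ell_t+t^3r_t.
\]
Divide the even numbers in $(\ell_t,r_t]$ into consecutive blocks $I_{t,1},\dots,I_{t,t}$ of size $p^2t^3$. Put
\[
  m_t:=\min\{t,\lceil K(t)/\log p\rceil\},\qquad\kappa_t:=p^{-m_t},
\]
and let $T_t$ be the set of strings $\beta\in\Sigma_k^{r_t}$ such that
\[
  \sum_{n\in I_{t,s}}\beta(n)=0\ \text{ in }\F_p\qquad\text{for }s=1,\dots,m_t.
\]
The sets $T_t$ are uniformly r.e., since $m_t$ is approximable from above. By (K1), all large $t$ satisfy
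\begin{equation}\label{kappa}
  2^{-K(t)}/p\le\kappa_t\le2^{-K(t)},\qquad e^{-t}\le\kappa_t^2/2.
\end{equation}
For a string $\rho$ with $P(\rho)>0$, let $\Pr_\rho$ denote $\lambda_P$ conditioned on $\osg{\rho}$.

\begin{lemma}\label{pairwise}
Suppose that $t$ satisfies~\eqref{kappa} and that $P(a_0),P(a_1)\ge1/t$. Let $\rho\in\N^{\ell_t}$ with $P(\rho)>0$, and let $X,Y$ be anchored at $(a_0,a_1)$. Then
\[
  \kappa_t/2\le\Pr\nolimits_\rho\bigl(X(\alpha)\in\osg{T_t}\bigr)\le2\kappa_t.
\]
If $X(b)\ne Y(b)$ for some $b$ with $P(b)\ge1/t$, then also
\[
  \Pr\nolimits_\rho\bigl(X(\alpha)\in\osg{T_t}\text{ and }Y(\alpha)\in\osg{T_t}\bigr)\le2\kappa_t^2.
\]
\end{lemma}

\begin{proof}
Consider the $p^{m_t}$ weights which are constant on each of $I_{t,1},\dots,I_{t,m_t}$ and vanish elsewhere. The indicator function of $\osg{T_t}$ at $\beta$ is the average of $\psi(\langle c,\beta\rangle_0)$ over these weights. Write $\alpha=\rho\alpha'$ and $i=\abs{X(\rho)}$. Since $i\le\ell_t$, we have $\langle c,X(\alpha)\rangle_0=\langle c,X(\alpha')\rangle_i$, and each nonzero $c$ has at least $p^2t^3$ nonzero entries beyond $i$. The same holds for $Y$.

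In the first probability, the zero weight contributes $\kappa_t$. Every other expectation in the average has modulus at most $e^{-t}$, by Lemma~\ref{bias} with $d=0$.

The second probability is an average over pairs $(c,d)$ of such weights, and $(0,0)$ contributes $\kappa_t^2$. Lemma~\ref{bias} applies to every other pair, after interchanging $(X,c)$ and $(Y,d)$ if necessary. Indeed, if exactly one weight is zero we arrange that it is $d$, and if neither is zero we arrange that $Y(b)\ne\bot$.

Thus the two probabilities are within $e^{-t}$ of $\kappa_t$ and $\kappa_t^2$, respectively. Now use~\eqref{kappa}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Call a function $\sigma\colon\Sigma_l\to\Gamma$ a \emph{condition} if $\sigma(a_0)=0$ and $\sigma(a_1)=1$ for some $a_0,a_1<l$ in the support of $P$. The support is infinite, because $S_g(P)=\infty$. Hence every function from a finite initial segment of $\N$ to $\Gamma$ extends to a condition.

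Fix a condition $\sigma$, with $l,a_0,a_1$ as above. Let $\mathcal{E}_t^\sigma$ be the set of $\gamma\in\N^\infty$ such that $X(\rest{\gamma}{\ell_{t+1}})$ has a prefix in $T_t$ for some $X\colon\N\to\Gamma$ extending $\sigma$. Membership depends only on $\rest{\gamma}{\ell_{t+1}}$. Only the values of $X$ on the terms of this string matter, so the sets $\mathcal{E}_t^\sigma$ are uniformly effectively open.

Let $t$ be large, and let $\rho\in\N^{\ell_t}$ with $P(\rho)>0$. Consider the extensions $X$ of $\sigma$ such that $X(a)=0$ whenever $a\ge l$ and $P(a)<1/t$. Their number $M_t$ is finite and at least $g^{N_P(t)-l}$, and any two of them differ at a point of probability at least $1/t$. Let $Z(\gamma)$ count those for which $X(\gamma)\in\osg{T_t}$, and put $x_t=M_t\kappa_t$. Under $\Pr_\rho$, Lemma~\ref{pairwise} gives $\E Z\ge x_t/2$ and $\E Z^2\le2x_t+2x_t^2$. By the Cauchy--Schwarz inequality,
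\[
  \Pr\nolimits_\rho(Z>0)\ge\frac{x_t}{8(1+x_t)}\ge\frac{\min\{1,x_t\}}{16}.
\]
The waiting time for $r_t$ occurrences of $a_0$ after position $\ell_t$ has mean at most $tr_t$. It exceeds $\ell_{t+1}-\ell_t=t^3r_t$ with probability at most $t^{-2}$. When it does not, $X(\rest{\gamma}{\ell_{t+1}})$ has length at least $r_t$ for every $X$ extending $\sigma$. Consequently
\[
  \Pr\nolimits_\rho(\mathcal{E}_t^\sigma)\ge\eta_t:=\frac{\min\{1,x_t\}}{16}-\frac1{t^2}.
\]
By~\eqref{kappa} and $S_g(P)=\infty$, we have $\sum_t\eta_t=\infty$. The string $\rho$ determines membership in all earlier sets $\mathcal{E}_s^\sigma$. Thus, for large $n$, the probability of avoiding $\mathcal{E}_n^\sigma,\dots,\mathcal{E}_{n'}^\sigma$ is at most $\exp(-\sum_{t=n}^{n'}\eta_t)$, which tends to $0$ as $n'\to\infty$. It follows that $\bigcup_{t\ge n}\mathcal{E}_t^\sigma$ has measure one for every $n$. By Lemma~\ref{kurtz}, it contains the given ensemble $\alpha$.

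Note that $X(\alpha)$ is infinite for every anchored $X$, by Theorem~\ref{tadaki}(i). We have shown that for every condition $\sigma$ and every $n$ there are $t\ge n$ and a condition $\tau$ properly extending $\sigma$ such that $X(\alpha)\in\osg{T_t}$ for all $X$ extending $\tau$. Hence comeager many $X$ are anchored and satisfy $X(\alpha)\in\osg{T_t}$ for infinitely many $t$. Moreover, $t$ and $\tau$ can be found by a search with oracle $\alpha$. Starting from one fixed condition and iterating this search, we obtain such an $X$ computable from $\alpha$.

Finally, let $X$ be any such function. Averaging Lemma~\ref{pairwise} over $\rho$ gives $\lambda_{X(P)}(\osg{T_t})\le2\kappa_t$ for all large $t$. These bounds are summable. By Lemma~\ref{solovay}, $X(\alpha)$ is not an ensemble for $X(P)$.
\end{proof}

\section{The proof of the upper bound}\label{sec-upper}

The spaces $X(P)$ vary with $X$, and each has its own tests. The purpose of the perturbation~\eqref{perturbation} is to replace all these tests by a universal test for one of the computable measures $\nu_j$.

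\begin{proof}[Proof of Theorem~\ref{upper}]
We first estimate the total probability of the rare sample points. The terms of $S_g(Q)$ are bounded, so (K1) gives $N_Q(s)=O(\log s)$ for $s\ge2$. Grouping the points with $2^{-i-1}/s\le Q(a)<2^{-i}/s$, we obtain
\begin{equation}\label{tail}
  \sum_{a:\,Q(a)<1/s}Q(a)\le\sum_{i\ge0}\frac{N_Q(2^{i+1}s)}{2^is}=O\left(\frac{\log s}{s}\right).
\end{equation}

Fix $j$ with $2\le j\le g$, and fix $a_1,\dots,a_{j-1}$ such that $a_0,\dots,a_{j-1}$ are distinct points of the support of $Q$. Let
\[
  \mathcal{X}:=\{X\colon\N\to\Sigma_j\mid X(a_i)=i\text{ for all }i<j\},
  \qquad\mu:=\int\lambda_{P_u}\,du.
\]
Let $X\in\mathcal{X}$. Condition on all coordinates of $u$ other than $u_{a_1},\dots,u_{a_{j-1}}$. Since $X(a_0)=0$, the numbers $X(P_u)(i)$ for $1\le i<j$ are then independent, and uniformly distributed on intervals of lengths $\varepsilon Q(a_0)Q(a_i)$. Thus the law of $X(P_u)$ has a density on $\PS(\Sigma_j)$ bounded by a constant $C$ which is the same for all $X\in\mathcal{X}$. It follows that
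\begin{equation}\label{domination}
  \mu\{\gamma\mid X(\gamma)\in\mathcal{B}\}\le C\nu_j(\mathcal{B})
\end{equation}
for every $X\in\mathcal{X}$ and every Borel set $\mathcal{B}\subset\Sigma_j^\infty$.

The computable measure $\nu_j$ has a universal Martin-L\"of test. That is, there are uniformly r.e.\ prefix-free sets $U_1,U_2,\dotsc$ with $\nu_j(\osg{U_n})\le2^{-n}$ such that $\bigcap_n\osg{U_n}$ is the set of sequences which are not Martin-L\"of random for $\nu_j$. Let $D_t$ be the set of strings of length $t$ in $\bigcup_nU_n$. Since cylinders have positive measure, each string belongs to only finitely many $U_n$. Hence every nonrandom sequence lies in infinitely many of the sets $\osg{D_t}$. The reals $\nu_j(\osg{D_t})$ are uniformly left-computable, and their sum is at most $1$. By (K3) and (K2),
\begin{equation}\label{levels}
  \nu_j(\osg{D_t})=O(2^{-K(t)})=O(2^{-K(t^3)}).
\end{equation}

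Now define
\[
  \mathcal{E}_t:=\{\gamma\in\N^\infty\mid X(\rest{\gamma}{t})\in D_t\text{ for some }X\in\mathcal{X}\}.
\]
These sets are uniformly effectively open, and they do not depend on $u$. Put $H_t=\{a\mid Q(a)\ge t^{-3}\}$, and let $t$ be so large that $H_t$ contains $a_0,\dots,a_{j-1}$. Outside $H_t$ we have $P_u\le Q$. By~\eqref{tail}, the $\mu$-probability that $\rest{\gamma}{t}$ has a term outside $H_t$ is $O(t^{-2}\log t)$. If it has no such term, a witness for $\gamma\in\mathcal{E}_t$ can be chosen to vanish outside $H_t$. There are at most $g^{N_Q(t^3)}$ such members of $\mathcal{X}$. Hence~\eqref{domination} and~\eqref{levels} give
\[
  \mu(\mathcal{E}_t)=O\left(\frac{\log t}{t^2}+g^{N_Q(t^3)}2^{-K(t^3)}\right).
\]
This is summable. By Tonelli's theorem, almost every $u$ satisfies
\begin{equation}\label{good}
  \sum_t\lambda_{P_u}(\mathcal{E}_t)<\infty
\end{equation}
simultaneously for the countably many choices of $j,a_1,\dots,a_{j-1}$.

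Fix such a $u$, and let $\alpha$ be any ensemble for $P_u$. By~\eqref{good} and Lemma~\ref{solovay}, $\alpha$ lies in only finitely many $\mathcal{E}_t$. Therefore $X(\alpha)$ is Martin-L\"of random for $\nu_j$ for \emph{every} $X\in\mathcal{X}$. It has frequencies $X(P_u)$ by Lemma~\ref{frequencies}, so it is an ensemble for $X(P_u)$ by Lemma~\ref{mixture}.

Finally, let $Y\colon\N\to\Gamma$ satisfy $P_u(Y\ne\bot)>0$. Let $j\le g$ be the number of values, counting $\bot$, which $Y$ takes on the support of $P_u$. This support is that of $Q$, and it contains all terms of $\alpha$. If $j=1$, then $Y(\alpha)$ is a constant sequence of measure one, and hence an ensemble. Otherwise $Y$ agrees on the support with $f\circ X$, for some $f\colon\Sigma_j\to\Gamma$ and some $X$ in one of the classes $\mathcal{X}$. Theorem~\ref{tadaki}(ii), applied to $X(\alpha)$ and $f$, shows that $Y(\alpha)$ is an ensemble for $Y(P_u)$.
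\end{proof}

\section{The threshold in terms of the busy beaver function}\label{sec-bb}

For large real $x$, put $\BB(x):=\max\{t\mid K(t)\le x\}$. If $P\in\PS(\N)$ has infinite support, let $P_{(1)}\ge P_{(2)}\ge\dotsb$ be its positive values, listed with multiplicity. Thus $N_P(t)\ge n$ if and only if $t\ge1/P_{(n)}$. The next lemma uses a known comparison between $\BB$ and the tails of $\sum_t2^{-K(t)}$; see Andreev~\cite{A16}.

\begin{lemma}\label{rates}
Let $P\in\PS(\N)$ have infinite support, and let $g\ge2$.
\begin{enumerate}
\item If $S_g(P)<\infty$, then $P_{(n)}<1/\BB(n\log g)$ for all large $n$.
\item If $P_{(n)}\le1/\BB(n\log g+5\log n)$ for all large $n$, then $S_g(P)<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $t=\BB(n\log g)\ge1/P_{(n)}$, then the $t$th term of $S_g(P)$ is at least $g^n2^{-n\log g}=1$. Since $\BB$ tends to infinity, this happens for only finitely many $n$.

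(ii) Given $m$ and the largest multiple $v$ of $2^{-m}$ strictly below $\sum_t2^{-K(t)}$, approximate the series from below until a finite sum exceeds $v$. Let $t_m$ be the first integer beyond the indices used. Then
\[
  \sum_{t\ge t_m}2^{-K(t)}\le2^{-m},\qquad K(t_m)\le m+2\log m+O(1).
\]
Take $m=\lceil n\log g+2\log n\rceil$. For large $n$ we have $K(t_m)\le n\log g+5\log n$, and therefore $t_m\le1/P_{(n)}$. Now
\[
  S_g(P)\le1+\sum_{n\ge1}g^n\sum_{t\ge1/P_{(n)}}2^{-K(t)},
\]
and the $n$th term on the right is at most $n^{-2}$ for all large $n$.
\end{proof}

\begin{corollary}\label{ordinary}
Let $P\in\PS(\N)$ have infinite support. If some ensemble for $P$ is $\Sigma_2$-absolute, then $P_{(n)}<1/\BB(n)$ for all large $n$. In particular, there is no such ensemble in either of the following cases.
\begin{enumerate}
\item $P$ is computable from an oracle which does not compute the halting problem.
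\item $P(a)\ge f(a)$ for all $a$, where $f$ is a computable function with positive rational values.
\end{enumerate}
\end{corollary}

\begin{proof}
The first assertion follows from Theorem~\ref{lower} and Lemma~\ref{rates}(i). In either of the two cases, by finding positive lower bounds for the probabilities of $n$ points, we obtain an integer function $h(n)\ge1/P_{(n)}$ which does not compute the halting problem. If the $n$th Turing machine halts, its running time has complexity at most $2\log n+O(1)$, and so is at most $\BB(n)$ when $n$ is large. Hence $h(n)$ cannot exceed $\BB(n)$ for all large $n$.
\end{proof}

In the other direction, we obtain the examples announced in the introduction.

\begin{corollary}[Existence and hierarchy]\label{hierarchy}
\leavevmode
\begin{enumerate}
\item There is $P\in\PS(\N)$ of full support such that every ensemble for $P$ is absolute.
\item For each $g\ge2$ there is $P\in\PS(\N)$ of full support such that every ensemble for $P$ is $\Gamma$-absolute when $\#\Gamma\le g$, and no ensemble for $P$ is $\Gamma$-absolute when $\#\Gamma>g$.
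\end{enumerate}
\end{corollary}

\begin{proof}
Put $b_n=\BB(n^2)$ for (i), and $b_n=\BB(n\log g+5\log n)$ for (ii). By (K1), $\BB(x)\ge2^{x/3}$ for large $x$, so $\sum_n1/b_n$ converges. We can therefore choose $Q$ of full support with $Q_{(n)}=1/b_n$ for all large $n$. By Lemma~\ref{rates}, in case (i) the series $S_{g'}(Q)$ converges for every $g'\ge2$, and in case (ii) it converges exactly when $g'\le g$. Apply Theorem~\ref{upper} simultaneously to the countably many value sets for which the series converges. The negative assertion in (ii) follows from Theorem~\ref{main}, since the resulting space is comparable with $Q$.
\end{proof}

The case $g=2$ separates the two operations of von Mises. On that space every ensemble $\alpha$ yields an ensemble $\mathrm{C}_A(\alpha)$ for every event $A$. Yet for each ensemble $\alpha$ there are events $A,B$ with $P(B)>0$ such that $\mathrm{C}_{A\cap B}(\mathrm{Filtered}_B(\alpha))$ is not an ensemble for the coin of bias $P(A|B)$.

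\section{The necessity of the restrictions}\label{sec-restrictions}

\subsection{The perturbation}

The convergence of $S_g(Q)$ does not imply that $Q$ itself has a $\Sigma_g$-absolute ensemble. In fact, for spaces of infinite support, no condition on the orders of magnitude of the probabilities can imply this.

\begin{proposition}
Every $Q\in\PS(\N)$ of infinite support is comparable with some $P$ for which no sequence is $\Sigma_2$-absolute.
\end{proposition}

\begin{proof}
Fix a point $b$ of the support. Choose further points $a_0<a_1<\dotsb$ of the support as follows. Let $e_i$ be the integer with $2^{-e_i}\le Q(a_i)<2^{1-e_i}$, and let $n_i\ge1$ be the code of $(i,a_i)$ under a computable pairing function. Choose $a_{i+1}$ so that $e_{i+1}>e_i+n_i$. Put
\[
  P(a_i):=2^{-e_i}(1-2^{-n_i})\in[Q(a_i)/4,\,Q(a_i)].
\]
Give the removed probability to $b$, and leave the other values unchanged. Then $P$ is comparable with $Q$.

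Given $\alpha$, choose an infinite set $Z\subset\N$ which computes $\alpha$, and let $A=\{a_i\mid i\in Z\}$. The maximal runs of $1$s in the binary expansion of $P(A)$ have the lengths $n_i$, $i\in Z$, in this order. Thus $P(A)$ computes $Z$ and $A$, and hence $\mathrm{C}_A(\alpha)$. Since $0<P(A)<1$, this sequence is not Martin-L\"of random relative to $P(A)$ for the coin of bias $P(A)$. By Kjos-Hanssen~\cite[Theorem~6.2]{KH10}, every ensemble for a coin is Martin-L\"of random relative to its bias. So $\mathrm{C}_A(\alpha)$ is not an ensemble for this coin.
\end{proof}

\subsection{Random variables with infinitely many values}

For $X\colon\N\to\N$, define $X(\alpha)$ termwise and let $X(P)$ be the law of $X$.

\begin{proposition}
Let $P\in\PS(\N)$ have infinite support, and let $\alpha$ be an ensemble for $P$. There is an injection $X\colon\N\to\N$ such that $X(\alpha)$ is not an ensemble for $X(P)$.
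\end{proposition}

\begin{proof}
Identify $\N$ computably with $\N\times\N^*$, and put $X(a)=(a,\rest{\alpha}{a})$. Choose $c\in\N^+$ with $(\max_aP(a))^c\le1/2$. Let $\mathcal{U}_n$ consist of the pairs $(R,\beta)$ for which there is $(a,\sigma)$ such that $R(a,\sigma)>0$ and the first components of $\beta(1),\dots,\beta(cn)$ form a prefix of $\sigma$. These sets are uniformly effectively open. Since the support of $P$ is infinite, $\mathcal{U}_n[X(P)]$ contains $X(\alpha)$, and its measure is $P(\rest{\alpha}{cn})\le2^{-n}$. Now apply Lemma~\ref{transfer}.
\end{proof}

\subsection{Absolute sequences which are not ensembles}

Theorem~\ref{lower} assumes that $\alpha$ is an ensemble. One might think that this assumption is redundant, since absoluteness already requires all finite-valued images of $\alpha$ to be random. The following theorem shows that without it the busy beaver bound fails.

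\begin{theorem}\label{dhj-example}
There are a computable function $f$ with positive rational values, a space $P\in\PS(\N)$ with $P(a)\ge f(a)$ for all $a$, and a sequence $\alpha$ which is absolute for $P$. This sequence is not an ensemble for $P$.
\end{theorem}

For the proof we need a result of Ramsey theory. If $z$ is a finite or infinite sequence over $\Sigma_{k+1}$ and $i<k$, let $z^i$ be the result of replacing every $k$ in $z$ by $i$.

\begin{theorem}[Density Hales--Jewett theorem, Furstenberg and Katznelson~\cite{FK91}]\label{dhj}
For all $k\ge1$ and $\delta>0$ there is $m\ge1$ with the following property. If $A\subset\Sigma_k^m$ and $\#A\ge\delta k^m$, then some $y\in\Sigma_{k+1}^m$ containing the letter $k$ satisfies $y^i\in A$ for all $i<k$.\qed
\end{theorem}

For $\mathcal{G}\subset\Sigma_k^\infty$, put
\[
  L(\mathcal{G}):=\{z\in\Sigma_{k+1}^\infty\mid z^i\in\mathcal{G}\text{ for all }i<k\}.
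\]
The finite marginals of $\nu_k$ are the equal-slices measures of Polymath~\cite{P12}, and the next lemma is a form of their probabilistic density Hales--Jewett theorem. We derive it from Theorem~\ref{dhj} by averaging.

\begin{lemma}\label{lines}
From $k\ge1$ and a rational $\delta\in(0,1]$ one can compute a rational $\theta(k,\delta)>0$ such that every Borel set $\mathcal{G}\subset\Sigma_k^\infty$ with $\nu_k(\mathcal{G})\ge\delta$ satisfies $\nu_{k+1}(L(\mathcal{G}))\ge\theta(k,\delta)$.
\end{lemma}

\begin{proof}
By exhaustive search, find $m$ as in Theorem~\ref{dhj} for $k$ and $\delta/4$. Put $\eta=\delta/(2k)$. Choose $R$ uniformly from $\PS(\Sigma_{k+m})$, and then choose $w$ with law $\lambda_R$. For $y\in\Sigma_{k+1}^m$, obtain $y[w]$ from $w$ by simultaneously replacing the letters $k,\dots,k+m-1$ by $y(1),\dots,y(m)$. Note that $(y[w])^i=y^i[w]$.

Put $s=\sum_{a\ge k}R(a)$, and let $E$ be the event $s\le\eta$. The variable $s$ has the law of the $m$th smallest of $k+m-1$ independent uniform points of $[0,1]$. Hence $\Pr(E)\ge\eta^m$.

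Let $y\in\Sigma_k^m$, and fix the last $m$ coordinates of $R$ so that $E$ holds. The distribution of a term of $y[w]$, as a function of $R$, is then uniformly distributed on a subset of $\PS(\Sigma_k)$ of relative volume $(1-s)^{k-1}\ge1-\delta/2$. Therefore $\Pr(y[w]\in\mathcal{G}\mid E)\ge\delta/2$.

It follows that, with conditional probability at least $\delta/4$, the set $\{y\in\Sigma_k^m\mid y[w]\in\mathcal{G}\}$ has density at least $\delta/4$. By the choice of $m$, some fixed $y\in\Sigma_{k+1}^m$ containing $k$ satisfies
\[
  \Pr\bigl(y[w]\in L(\mathcal{G})\bigr)\ge\frac{\eta^m\delta}{4(k+1)^m}.
\]
For this $y$, and without conditioning, the distribution of a term of $y[w]$ follows a Dirichlet law on $\PS(\Sigma_{k+1})$ whose parameters are positive integers with sum $k+m$. Its density is at most $(k+m)!$. So the law of $y[w]$ is at most $(k+m)!\,\nu_{k+1}$, and we may take
\[
  \theta(k,\delta):=\frac{\eta^m\delta}{4(k+1)^m(k+m)!}.\qedhere
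\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{dhj-example}]
Define computable sequences of positive rationals by
\[
  \delta_1:=1,\qquad\theta_k:=\theta(k,\delta_k),\qquad
  \delta_{k+1}:=\frac{\theta_k}{4(k+1)},\qquad\eta_{k+1}:=\frac{\theta_k}{2(k+1)^2}.
\]
Starting with $\mathcal{G}_1=\Sigma_1^\infty$, we construct compact sets $\mathcal{G}_k\subset\Sigma_k^\infty$ with $\nu_k(\mathcal{G}_k)\ge\delta_k$ such that, for $k\ge2$:
\begin{itemize}
\item[(a)] $\mathcal{G}_k\subset L(\mathcal{G}_{k-1})$;
\item[(b)] each member of $\mathcal{G}_k$ is an ensemble for a space all of whose probabilities are at least $\eta_k$;
\item[(c)] the frequencies of $0$ in any two members of $\mathcal{G}_k$ differ by at most $1/k$.
\end{itemize}
The sets themselves need not be chosen effectively.

Suppose that $\mathcal{G}_k$ is given. By Lemma~\ref{lines}, $L(\mathcal{G}_k)$ has measure at least $\theta_k$. Under $\nu_{k+1}$, almost every sequence has frequencies and, by Lemma~\ref{mixture}, is an ensemble for them. The vector of frequencies is uniformly distributed, so some coordinate is less than $\eta_{k+1}$ with probability at most $k(k+1)\eta_{k+1}\le\theta_k/2$. Thus a Borel subset of $L(\mathcal{G}_k)$ of measure at least $\theta_k/2$ satisfies (b). Dividing $[0,1]$ into $k+1$ equal intervals, we find a further subset of measure at least $2\delta_{k+1}$ which satisfies (c). By inner regularity it has a compact subset $\mathcal{G}_{k+1}$ of measure at least $\delta_{k+1}$.

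By (a), the continuous map $z\mapsto z^0$ sends $\mathcal{G}_{k+1}$ into $\mathcal{G}_k$. Since these sets are nonempty and compact, there are $z_k\in\mathcal{G}_k$ with $(z_{k+1})^0=z_k$ for all $k$. As $k$ increases, the term $z_k(n)$ changes at most once. Let $\alpha(n)$ be its final value.

Call $\varphi\colon\N\to\Sigma_k$ a \emph{retraction} if it fixes each point of $\Sigma_k$. We claim that
\begin{equation}\label{retraction}
  \varphi(\alpha)\in\mathcal{G}_k\qquad\text{for every retraction }\varphi\colon\N\to\Sigma_k.
\end{equation}
Indeed, let $n\ge k$. In $z_n$, replace the letters $n-1,n-2,\dots,k$ successively by their images under $\varphi$. By (a), the result $\varphi(z_n)$ lies in $\mathcal{G}_k$. These sequences converge to $\varphi(\alpha)$, and $\mathcal{G}_k$ is closed.

Given $a$, apply~\eqref{retraction} with $k=a+2$, sending all letters outside $\Sigma_k$ to $a+1$. By (b), the letter $a$ has a limiting frequency $P(a)$ in $\alpha$, and $P(a)\ge f(a):=\eta_{a+2}$. Next, for $k\ge2$, compare the two retractions which send all letters outside $\Sigma_k$ to $0$ and to $1$, respectively. By (c), these letters together have frequency at most $1/k$. Hence $\sum_aP(a)=1$, and $\alpha$ has frequencies $P\in\PS(\N)$.

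Now let $\Gamma$ be a value set, and let $X\colon\N\to\Gamma$ satisfy $P(X\ne\bot)>0$. Choose $k\ge2$ so that $X$ takes all its values already on $\Sigma_k$. There is then a retraction $\varphi\colon\N\to\Sigma_k$ with $X=X\circ\varphi$. By~\eqref{retraction}, (b), and Lemma~\ref{frequencies}, $\varphi(\alpha)$ is an ensemble for $\varphi(P)$. By Theorem~\ref{tadaki}(ii), $X(\alpha)$ is an ensemble for $X(P)$. Thus $\alpha$ is absolute for $P$. By Corollary~\ref{ordinary}(ii), it is not an ensemble for $P$.
\end{proof}

\section{Concluding remarks}\label{concluding}

The hypothesis of recursiveness is the point at which the theory of ensembles on countable spaces departs from the finite theory. We have measured how far it can be removed. Up to constant factors in the probabilities, it can be dropped for all $g$-valued random variables exactly when $\sum_tg^{N_P(t)}2^{-K(t)}$ converges, with conditioning counted as one further value. At this level of precision it makes no difference whether closure is required of one ensemble or of all ensembles.

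Two problems remain. The first is to characterize the individual spaces which have an absolute ensemble. By Section~\ref{sec-restrictions}, the answer must depend on more than the orders of magnitude of the probabilities. The second is to find the slowest decay which permits an absolute sequence that need not be an ensemble. Theorem~\ref{dhj-example} gives a computable rate, but it iterates the density Hales--Jewett theorem, and we do not know how close this rate is to the optimal one.

\end{document}
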